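# Planning with Clear Preferences in Limited Memory: Superexponential Lower Bounds for Repeated Searches and, Conditionally, for All Deterministic Planners

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners that reason about missing information often exhaust their memory before their time. PPCP (Likhachev & Stentz 2006) responds by replacing one search in belief space with many small searches. It is optimal when preferences are clear and some optimal policy uses each hidden variable at most once. With $k$ binary hidden variables, such problems can be solved by $2^k$ searches if every result is stored. We ask how much of this storage can be saved.

Consider planners that obtain their values only from PPCP's searches and hold values for at most $2^m$ sets of non-preferred outcomes, where $\log k\ll m\ll k$. We prove that $\big(\Theta(\frac km\log\frac km)\big)^k$ searches are necessary and sufficient in the worst case.

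Our main result covers arbitrary deterministic planners, assuming a conjecture of Allender et al. on satisfiability at small treewidth. Up to factors polynomial in the input length, no planner runs in time $k^{o(k)}$ and space $2^{k^{1-\gamma}}$ for a fixed $\gamma>0$, or in time $(\log k)^{o(k)}$ and space $2^{O(k/\log k)}$. Both bounds are tight up to a constant in the exponent. With costs and probabilities written in binary, they hold for every constant-factor approximation, and also for exact navigation on undirected graphs. The proof turns the hidden variables into a rewritable memory.

## Introduction

An agent in a partially known environment must plan for discoveries it has not yet made, and the number of possible discoveries is exponential in the number of unknowns. Likhachev and Stentz (2006) observed that each unknown often has a value that is clearly best. Their planner, PPCP, uses this to work by a series of searches, each confined to the underlying environment. They attribute its speed to the much smaller memory that this requires.

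Each search is indeed small, but its results are stored for later searches to read. It is natural to hope that this store can be removed at a moderate price. For the traveling salesman problem on $k$ cities it can: the table of size $2^k$ can be replaced by a recursion that takes about $4^k$ steps and polynomial space (Gurevich & Shelah 1987).

We show that the price here is far higher, even on problems that satisfy every condition under which PPCP is optimal. For planners built from PPCP's searches, any memory bound $2^{o(k)}$ forces $2^{\omega(k)}$ searches. In the range $\log k\ll m\ll k$ we determine the base of the exponential within a factor of $e$.

A different kind of planner might escape that argument, so we also give a reduction. It shows, for example, that a deterministic polynomial-space planner with running time $k^{o(k)}$ would improve on Savitch's (1970) running time for classical planning in polynomial space. Unless a published conjecture fails, the worst-case time remains $k^{\Theta(k)}$ even with space $2^{k^{1-\gamma}}$.

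## The Motivating Problem

Figure 1 shows a robot separated from its goal by a wall with $k$ doors. The grid has 3 rows and $2k+1$ columns, and each door is blocked independently with probability $1/2$. A move costs 1, and a failed attempt to enter a door costs 2. One passage is known to be open, but moving into or out of it costs a large amount $C$.

```
R . . . . . .
C # ? # ? # ?
G . . . . . .
```
*Figure 1: The wall problem for k = 3. R is the robot, G the goal, # an obstacle and ? a door.*

PPCP starts from optimistic values. To learn that the expensive passage may be needed, it must dispose of every order in which the doors could be tried. Orders that lead to the same set of blocked doors can share their work, so $2^k$ searches suffice instead of about $k!$. This sharing is what the memory buys.

The wall problem is easy for a planner that recognizes its structure. We use it for the bound on repeated searches, and build harder problems afterwards.

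## Notations and Assumptions

**The model is that of PPCP, with binary hidden variables.** There is an explicitly listed set of observed states, including $s_{\rm start}$ and $s_{\rm goal}$, and there are $k$ independent hidden variables. Each has a *preferred* and a *non-preferred* value, both of positive probability. The outcome and positive cost of an action are determined by at most one variable, which the action reveals. Numbers are rational and written in binary, and $n$ denotes input length. Logarithms are to base 2.

A belief state $X$ consists of an observed state $S(X)$ and the values seen so far. Let $Z(X)$ be the set of variables seen to be non-preferred. Let $v^*(X)$ be the least expected cost of reaching the goal, and assume that $v^*=v^*(X_{\rm start})$ is finite.

**Preferences are clear.** At every belief state, for every action whose variable is unknown, the preferred outcome minimizes the immediate cost plus the $v^*$-value of the successor.

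**Some optimal policy uses each variable at most once.** That is, none of its executions contains two actions that depend on the same variable. This is the hypothesis of Theorem 5 of Likhachev and Stentz. We call a problem that meets all three assumptions *single-use*.

A *navigation problem* is an undirected graph with edge lengths in which some vertices, no two adjacent, may be blocked. Trying to enter such a vertex along an edge of length $\ell$ costs $\ell$ if it is free. Otherwise the attempt costs $2\ell$ and the robot stays in place. Preferences are clear, since a robot that finds the vertex free can step back and act as if it were blocked.

## Repeated Searches in Limited Memory

A PPCP search is run for a set $Z$ of non-preferred variables. It solves
$$g(s_{\rm goal})=0,\qquad g(s)=\min_a Q(s,a).$$
If $a$ depends on no variable, or on one in $Z$, then its cost $c$ and outcome $s'$ are determined, and $Q(s,a)=c+g(s')$. Otherwise, let its variable $h$ be non-preferred with probability $p$, and mark the preferred and non-preferred outcomes by $+$ and $-$. Then
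$$Q(s,a)=(1-p)\big(c^++g(s^+)\big)+p\max\big\{c^-+v(s^-,Z\cup\{h\}),\;c^++g(s^+)\big\}.\tag{1}$$
Here $v(s,Y)$ is the planner's current value for the belief state at $s$ in which the variables of $Y$ are non-preferred and the rest are unknown. Since (1) is nondecreasing in $g(s^+)$ and at least $c^++g(s^+)$, a backward Dijkstra search computes $g$.

We call a planner *search-based* if it keeps a store of values, initially empty, and changes it in only two ways:

- It runs a search for any $Z$ and stores $v(X)=g(S(X))$ for any belief states $X$ with $Z(X)=Z$.
- It deletes any entries.

A state that is not stored has a default value. This is at most its cost to the goal when all its unknown variables are preferred. The rule for choosing steps is unrestricted. The planner's *memory* is the largest number of distinct sets $Z(X)$ represented in the store at one time.

PPCP is a search-based planner that never deletes. By Theorem 4 of Likhachev and Stentz, it stops only when $v(X_{\rm start})\ge v^*$.

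Throughout this section $m=m(k)$ is an integer with $m/\log k\to\infty$ and $m/k\to0$, and
$$\tau=\frac km\log\frac km .$$

### Algorithm

Define tables $V_Z$ by downward induction on $|Z|$. The table $V_Z$ is the result of the search for $Z$ that reads its values from the tables $V_{Z\cup\{h\}}$. The following is essentially the optimality argument for PPCP.

**Lemma 1** *In a single-use problem, $V_\emptyset(s_{\rm start})=v^*$. It is optimal to take at each $X$ the minimizing action of the search that produced $V_{Z(X)}$.*

*Proof.* We first show that this policy costs at most $V_Z(s)$ from any $X$ with $Z(X)=Z$ and $S(X)=s$. Use induction on $k-|Z|$ and then on the finite values $V_Z(s)$. Actions whose outcome is determined by $Z$ are immediate. If $h$ is unknown, (1) bounds the expected cost. If $h$ is known to be preferred, the cost is at most $c^++V_Z(s^+)$, which (1) also bounds.

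Conversely, take an optimal policy that uses each variable at most once. We show $V_{Z(X)}(S(X))\le v^*(X)$ backwards along its executions. Actions that depend on no variable are immediate. For any other action, $h$ is unknown at $X$. Bound the successors' values in (1) by their $v^*$-values. By clear preferences the maximum is then its first argument, and the expression equals $v^*(X)$. ∎

Fix $1\le d\le k$. The procedure Solve($Z$) computes $V_Z$. If $|Z|=k$, it runs one search. Otherwise it sets $j=\min(|Z|+d,k)$ and does the following.

1. Call Solve($Y$) for every $Y\supseteq Z$ of size $j$.
2. Run a search for every $Y\supseteq Z$ of size less than $j$, largest first.
3. Delete the tables from steps 1 and 2, except $V_Z$.

**Theorem 1** *For large $k$, a search-based planner with memory $2^m$ computes $v^*$ for every single-use problem in at most $((1+o(1))\tau)^k$ searches. With memory $O(k^2)$, at most $(k+1)^k$ searches suffice.*

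*Proof.* Let $D=\lceil k/d\rceil$. During Solve($\emptyset$), at most $D$ calls with $|Z|<k$ are active. Each holds at most $\sum_{i\le d}\binom ki\le(ek/d)^d$ tables.

A search is identified by a chain $\emptyset=Z_0\subset\dots\subset Z_i\subseteq Y$, consisting of the arguments of the active calls and the set searched. Label each variable by the index of the first set in the chain that contains it, or by 0 if there is none. The labels lie in $\{0,\dots,D\}$. They determine the chain, because $|Y|$ determines $i$. So there are at most $(D+1)^k$ searches.

Taking $d=1$ gives the second claim. For the first, take $d=\lfloor(m-\log k)/\log(2e\tau)\rfloor=(1-o(1))k/\tau$. Then $D+1=(1+o(1))\tau$, and the memory is at most $k(2e\tau)^d\le2^m$. ∎

All table entries have polynomial bit length, since their chains of dependence have polynomial length. These bounds therefore also give time and space, up to factors $n^{O(1)}$.

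### A Matching Lower Bound

We use Lovász's (1979) form of the Kruskal–Katona theorem. If a family consists of $\binom xj$ sets of size $j$, for a real $x\ge j$, then at least $\binom x{j-1}$ sets of size $j-1$ lie in its members. These sets form its *shadow*.

**Theorem 2** *Let $\alpha\ge1$ and $C=\alpha2^{k+1}(6k+4)$. The wall problem is single-use. On it, every search-based planner with memory $2^m$ runs at least $((1/e-o(1))\tau)^k$ searches before $v(X_{\rm start})\ge v^*/\alpha$.*

*Proof.* An optimal policy never retries a blocked door. After entering a door, it goes down and then left to the goal. So the problem is single-use. Put $H=6k+4$. All doors are blocked with probability $2^{-k}$, so $v^*/\alpha>H$.

Index searches by the set $A$ of doors not known to be blocked. Call a nonempty $A$ *marked* while the store holds a value above $H$ for a belief state that has this set and has the robot in the top row. Call a search *productive* if it gives some top-row cell a value above $H$. Only a productive search for $A$ can mark $A$.

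Suppose that $|A|\ge2$ and that $A\setminus\{i\}$ is unmarked for some $i\in A$. Its default values in the top row are at most $4k+2$, so all its values there are at most $H$. In a search for $A$, door $i$ has $g\le2k+1$. By (1), every top-row cell then has
$$g\le 2k+\tfrac12(2k+2)+\tfrac12(2+H)=H.$$
So a productive search for $A$ requires every $A\setminus\{i\}$ to be marked at that moment. The full set is eventually marked, and hence every nonempty set receives a productive search.

Let $M=2^m$. Let $I_j$ be the largest number of disjoint time intervals that each contain productive searches for $M$ distinct sets of size $j$. Since $\binom km\ge M$, we have $I_{k-m}\ge1$.

Let $j\ge4m$ and write $M=\binom xj$. The integer $\delta=\lfloor m/\log(j/m)\rfloor+1$ is at most $m$, and
$$\binom{j+\delta}{j}\ge(j/\delta)^\delta\ge(j/m)^\delta>M.$$
Thus $x-j<\delta$. The shadow of any $M$ sets of size $j$ therefore has at least $Mj/(x-j+1)\ge\lambda_jM$ members, where
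$$\lambda_j=\frac{j\log(j/m)}{m+2\log k}.$$

In an interval counted by $I_j$, every member of the shadow is marked at some moment. At most $M$ are marked when the interval begins. The others receive productive searches within it, so it splits into $\lfloor\lambda_j-1\rfloor$ intervals of the kind counted by $I_{j-1}$. Hence
$$I_{j-1}\ge\lfloor\lambda_j-1\rfloor I_j.$$

Put $j_1=\lfloor k/\log^2(k/m)\rfloor$. Uniformly for $j>j_1$, we have $j/m\to\infty$ and $\lfloor\lambda_j-1\rfloor=(1-o(1))\tau j/k$. Therefore
$$I_{j_1}\ge(1-o(1))^k\,\tau^{k-m-j_1}\,k!/k^k.$$
Finally, $(m+j_1)\log\tau=o(k)$ and $k!/k^k\ge e^{-k}$. ∎

## Extending the Bound to All Planners

We now encode other computations as single-use problems. The aim is to use very few hidden variables. A game in which $t$ strings of $w$ bits are chosen will need only $O(wt/\log t)$ of them. The saving of $\log t$ is what makes the final bound superexponential.

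### Relay Games

A *relay game* is a rooted acyclic graph in which every node other than a sink has two outgoing arcs, possibly identical. Each arc carries a CNF formula $\psi(x,y)$ on two $w$-bit strings. We may assume that each formula has at least one clause and no empty clause.

The prover names a string $x$ at the root. Then, repeatedly, the opponent picks an outgoing arc, and the prover must name a string $y$ satisfying its formula $\psi(x,y)$. This string replaces $x$. The prover wins by reaching a sink in this way. We call $w$ the *width*, and an upper bound $t$ on the number of nodes of a path the *depth*.

**Lemma 2** *The following reduce in polynomial time to deciding whether the prover wins a relay game:*

*(a) satisfiability of a CNF formula, given a tree decomposition of width $w$ of its incidence graph, using width $O(w)$ and depth $O(\log n)$;*

*(b) STRIPS plan existence with $w$ propositions and $w^{O(1)}$ operators, using width and depth $O(w)$.*

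*Proof.* (a) In polynomial time the decomposition can be made binary, of depth $O(\log n)$ and width at most $4w+3$ (Elberfeld, Jakoby, & Tantau 2010; see Pilipczuk & Wrochna 2016, proof of Lemma 9). Add an empty bag above the root and play on this tree.

The string at a bag gives each of its variables a value and each of its clauses a pointer. The pointer either says "here" or points to an adjacent bag containing the clause. The formula on the arc into a bag requires three things:

- A clause with pointer "here" is satisfied by a variable of the bag.
- The bag and its parent agree on shared variables.
- They do not point at each other for any clause.

A winning strategy assigns one string to each bag, and so defines a truth assignment. Following a clause's pointers never backtracks, so it ends at "here" and the clause is satisfied. Conversely, given a satisfying assignment, direct each clause's pointers toward one bag that contains the clause and a variable satisfying it.

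(b) This is Savitch's recursion. Add an empty operator. A string holds three states $a,\mu,b$ and the index of an operator. The nodes are a root, then $u_0,\dots,u_w$, then a sink.

The arc into $u_0$ requires $a$ to be initial and $b$ to satisfy the goal. The two arcs from $u_i$ to $u_{i+1}$ require the new $(a,b)$ to equal the old $(a,\mu)$ and the old $(\mu,b)$, respectively. The last arc requires the operator named at $u_w$ to take that string's $a$ to its $b$. These conditions have CNF formulas of polynomial size. By induction, $(a,b)$ extends to a winning string at $u_i$ exactly when $b$ is reachable from $a$ within $2^{w-i}$ steps. ∎

From now on a relay game of size $n$ is assumed to satisfy $\log n\le t\le n$ and $\log^2n\le w\le n$.

### Hidden Variables as a Rewritable Memory

A single-use policy cannot look at a variable twice. All it can rely on is that an unused variable is still available. The next game isolates this feature.

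A *ticket game* is a rooted acyclic graph whose non-sink nodes belong to a player or an opponent. Each opponent node has two outgoing arcs. Each of the player's arcs may be labeled with a *ticket*, which taking the arc *uses*. The player wins if no ticket is used twice on the way to a sink.

**Lemma 3** *A relay game can be converted in polynomial time into a ticket game with the same winner and $O(wt/\log t)$ tickets. Every play has $O(t)$ opponent moves and $O(w/\log t)$ consecutive player moves.*

*Proof.* Let $q$ be the least power of two with $q\ge4t$. A *block* consists of $q$ tickets numbered $0,\dots,q-1$. Its *content* is the sum of its used tickets modulo $q$, read as $\log q$ bits. A *bank* of $\lceil w/\log q\rceil$ blocks holds one string. There are two banks.

**Writing.** To write to a bank, the player uses any two tickets in each of its blocks in turn. In each of the first $t$ writes, any content can be produced with fresh tickets. To see this, suppose the set $U$ has been used and the sum must change by $\Delta$. We need an $a$ such that $a$ and $\Delta-a$ are distinct and outside $U$. At most $2|U|+2\le4t-2<q$ values of $a$ fail. This additive code is of the kind introduced by Rivest and Shamir (1982).

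**Reading.** A *claim* $(J,a,z)$ asserts that exactly $a$ tickets of the block in the interval $J$ have been used, and that they sum to $z$ modulo $q$. An *audit* starts with the whole block, a value $z$ chosen by the player, and $a$ equal to twice the number of writes to the bank.

While $|J|>1$, the player splits the claim into claims on the two halves of $J$. Their counts must be nonnegative and add to $a$, and their sums must add to $z$ modulo $q$. The opponent selects one half. At $J=\{i\}$ the play ends as follows:

- If $(a,z)=(1,i)$, it ends at once.
- If $(a,z)=(0,0)$, the player must first use ticket $i$.
- Otherwise the player must use ticket $i$ twice, and loses.

Suppose that no ticket was repeated before the audit, and let $U$ be the used set. Truthful claims win. Conversely, a winning strategy determines a claim for every singleton. Let $U'$ be the set of $i$ that receive $(1,i)$. Every other ticket receives $(0,0)$ and must be fresh, so $U\subseteq U'$. The counts add up to $|U|$, so $U'=U$. Thus the player wins the audit exactly when $z$ is the true content.

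**The simulation.** The prover's $i$-th string is written to bank $i \bmod 2$. After each write but the first, the opponent may challenge the arc just taken. Otherwise the opponent picks the next arc, or the play ends if a sink has been reached.

In a challenge, the opponent selects a clause of the arc's formula by $O(\log n)$ binary moves. The player selects one of its literals, which refers to a bit of one block. The player then claims a content for that block that makes the literal true, and the claim is audited.

The player can win every challenge exactly when the true contents of the two banks satisfy the formula. So a winning prover gives a winning player, who writes the prover's strings. In the other direction, the bank contents under a winning player give a winning prover.

A node records the current relay arc, the number of writes, and the progress of a write or challenge. It does not record the strings, so there are $n^{O(1)}$ nodes. There are $2q\lceil w/\log q\rceil$ tickets. A play has $O(t+\log n+\log q)$ opponent moves, and consecutive writes are separated by one of them. ∎

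### From Games to Planning

Next we let chance play the opponent. Using a fresh ticket gives the agent a very good chance of finishing at once, and costs are scaled so that missing one such chance is expensive.

**Lemma 4** *Take a ticket game with $K$ tickets and at most $r$ opponent moves per play, and an integer $\alpha\ge1$. In polynomial time one can construct a single-use problem with $K+r$ hidden variables and a number $\theta$, such that $v^*\le\theta$ if the player wins and $v^*>\alpha\theta$ otherwise.*

*Proof.* Let the game have $N$ nodes, and put $\theta=3N2^r$ and $B=2^{r+1}\alpha\theta$. There is one variable for each ticket, and there are $r$ further variables called *coins*. Each variable is non-preferred with probability $1/B$.

The observed states are the goal and the triples $(u,i,j)$ reachable from $(\text{root},0,0)$. Here $u$ is a node, $i$ counts opponent moves, and $j\le N$ is the *level*. The actions at $(u,i,j)$ are these.

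- *Quit* leads to the goal. It costs $B^j$ if $u$ is a sink and $B^{j+1}$ otherwise.
- An unlabeled player arc to $u'$ gives a move to $(u',i,j)$ of cost 1.
- An arc to $u'$ with ticket $h$ gives two actions of cost 1. *Pass* leads to $(u',i,j+1)$. *Try* leads to the goal if $h$ is preferred, and to $(u',i,j+1)$ otherwise.
- An opponent node with successors $u_0,u_1$ gives a *toss* of coin $i+1$. The preferred outcome is $(u_0,i+1,j)$, at cost 1. The other is $(u_1,i+1,j+1)$, at cost $2B^{j+1}$.

Preferences are clear at every belief state. For a try this is immediate. For a toss, the preferred outcome followed by quitting costs at most $1+B^{j+1}\le2B^{j+1}$.

No execution tosses a coin twice. If a ticket has already been tried, it is non-preferred, so trying it again has the same effect as passing. Hence some optimal policy uses each variable at most once.

Suppose the player wins. Follow a winning strategy, trying every ticket on the way and quitting only at sinks. At most $N2^r$ histories have not yet reached the goal. A history at level $j$ contains non-preferred outcomes of $j$ distinct variables, so it has probability at most $B^{-j}$. Its next action has expected cost at most $3B^j$. Thus $v^*\le\theta$.

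Suppose the player does not win. Read an optimal policy as a player's strategy by answering each try with the non-preferred value. If the policy quits early, extend the strategy arbitrarily. Some sequence of coin outcomes makes this strategy repeat a ticket.

In the corresponding execution, let $f$ be the number of distinct variables seen to be non-preferred. The execution has probability at least $B^{-f}2^{-r}$, and it ends by quitting at a level $j\ge f$. If it quits at a sink, it contains the repeated ticket, so $j\ge f+1$. Whether or not it quits at a sink, its last action therefore costs at least $B^{f+1}$. Hence $v^*\ge B2^{-r}>\alpha\theta$. ∎

### From Games to Navigation

In navigation each variable belongs to a single vertex, and the robot can walk backwards. We handle the first restriction by routing the game through bottlenecks. We handle the second by making tickets worth too little to justify a detour.

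**Lemma 5** *Take a ticket game with $N$ nodes, $K$ tickets, at most $r\ge1$ opponent moves per play, and at most $L\ge1$ consecutive player moves. In polynomial time one can construct a single-use navigation problem with $K+O(r(L+\log N))$ unknown vertices and a number $\theta$, such that $v^*\le\theta$ exactly when the player wins.*

*Proof.* **Bottlenecks.** Delete unreachable nodes. Call opponent nodes and sinks *stops*, and regard both successors of a sink as the sink itself. Name the stops by strings of $\lceil\log N\rceil$ bits.

We build an equivalent game in stages $0,\dots,r$. Stage $i\ge1$ begins at a single opponent node $o_i$, where a bit $\beta$ is chosen. The player then does the following.

1. Spell the name of a stop $u$, using the new ticket $(i,j,1-b)$ if its $j$-th bit is $b$.
2. Play the old game from successor $\beta$ of $u$ until a stop $u'$ is reached. This part is padded to exactly $L$ moves.
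3. For each $j$, use the ticket $(i+1,j,b)$, where $b$ is the $j$-th bit of the name of $u'$. This leads to $o_{i+1}$.

Stage 0 omits step 1 and plays from the old root. Stage $r$ omits step 3 and ends at a single sink. To avoid a repetition, the player must spell the name saved in the preceding stage, so the winner is unchanged.

All plays now have the same number $\Lambda$ of player moves, arranged in layers. Give each layer one new ticket, and put it on that layer's unlabeled arcs. Let $K'=K+O(r(L+\log N))$ be the total number of tickets.

**The graph without tickets.** The root is the start and the sink is the goal. Replace each player arc by two edges of length 1, and call their common vertex a *booth*. Join $o_i$ to its first successor by two edges of length 1 through a *coin* vertex, blocked with probability $1/2$. Join $o_i$ to its second successor by an edge of length 6.

Call a policy *orderly* if it always moves forward and tries each coin on arrival, taking the long edge only if the coin is blocked. Orderly policies are exactly the player's strategies.

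Each $o_i$ is a cut vertex. Let $E_i$ be the distance from either successor to $o_{i+1}$, or to the goal if $i=r$. Fix the other coins, and consider the cost from first reaching $o_i$ to first completing its stage. A policy that does not try coin $i$ in this period pays at least $6+E_i$. One that does pays at least $2+E_i$ if the coin is free and $8+E_i$ if it is blocked. The mean is therefore at least $5+E_i$, with equality only for orderly behavior. Stage 0 is also cheapest exactly when it is traversed forward.

So the orderly policies are precisely the optimal ones. Let $W$ be their expected cost. Lengths are integers, so any other deterministic policy costs at least $W+2^{-r}$.

**Adding tickets.** Put $\varepsilon=2^{-r}/(4\Lambda^2K'W)$. For each ticket add a vertex that is free with probability $\varepsilon$. Join it by edges of length $\varepsilon^2$ to the goal and to the booths of that ticket.

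Let $\pi$ be a deterministic optimal policy. It never retries a blocked vertex, and after entering a ticket vertex it goes directly to the goal. Let $\pi_0$ be its behavior when all ticket vertices are blocked, with the attempts on them deleted. Then
$$W\ge v^*\ge(1-K'\varepsilon)\,{\rm cost}(\pi_0).$$
Since $(1-K'\varepsilon)(W+2^{-r})>W$, the policy $\pi_0$ is orderly. So $\pi$ follows an orderly walk, tries each ticket at most once, and leaves for the goal at its first success. In particular the problem is single-use.

Consider any policy of this form. Let $P_j$ be the probability over the coins that it tries a ticket in layer $j$ when all tickets are blocked. It leaves in layer $j$ with probability between $\varepsilon(1-\Lambda\varepsilon)P_j$ and $\varepsilon P_j$.

Leaving saves the rest of the orderly walk. The cost of that remainder depends only on $j$ and the later coins; let $R_j\in[1,W]$ be its mean. Each attempt costs $2\varepsilon^2$, including the step to the goal if it succeeds. So the policy costs
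$$W-\varepsilon\sum_jP_jR_j+\eta,\qquad 0\le\eta\le\varepsilon^2\Lambda^2W+2\varepsilon^2\Lambda\le\tfrac34\varepsilon2^{-r}.$$

If the player wins, some such policy has every $P_j=1$. Otherwise $\pi_0$ repeats a ticket for some outcome of the coins, so $\pi$ has some $P_j\le1-2^{-r}$. The number $\theta=W-\varepsilon\sum_jR_j+\frac34\varepsilon2^{-r}$ separates the two cases. ∎

### Theoretical Properties

An *$\alpha$-planner* is a deterministic algorithm that does one of two things. It either outputs a number in $[v^*,\alpha v^*]$, or controls the agent at expected cost at most $\alpha v^*$. In the second case it may interleave planning with execution, and its running time is the worst-case total over one execution. It need not write down a policy.

For a function $w(n)$, consider satisfiability for formulas of length $n$ supplied with a tree decomposition of the incidence graph of width $w(n)$. Chen et al. (2011) and Allender et al. (2014) conjecture that time $2^{o(w\log n)}$ requires space $2^{\Omega(w)}$, for widths from $\omega(\log n)$ to $n^{1-\Omega(1)}$. By the *width conjecture at $w$* we mean that no deterministic algorithm solves these instances in time $2^{o(w\log n)}$ and space $2^{o(w)}$.

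**Theorem 3** *Let $\mathcal A$ be an $\alpha$-planner for single-use problems, for any constant $\alpha$, or a 1-planner for single-use navigation problems. Bounds on $\mathcal A$ below omit factors $n^{O(1)}$.*

*(a) If $\mathcal A$ takes time $k^{o(k)}$ and space $2^{k^{1-\gamma}}$ for a constant $0<\gamma<1$, then the width conjecture fails at $w=\log^an$ for every sufficiently large constant $a$.*

*(b) If $\mathcal A$ takes time $(\log k)^{o(k)}$ and space $2^{O(k/\log k)}$, then the width conjecture fails at $w=\sqrt n$.*

*(c) If $\mathcal A$ takes time $k^{o(k)}$ and polynomial space, then STRIPS plan existence with $w$ propositions and $w^{O(1)}$ operators can be decided in time $2^{o(w^2)}$ and polynomial space.*

*Proof.* If $\mathcal A$ controls the agent, simulate it on each of the $2^k$ assignments to the hidden variables and compute its expected cost. This multiplies the time by $2^k$ and adds polynomial space.

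By Lemma 3, followed by Lemma 4 or 5, $\mathcal A$ decides a relay game on a problem of polynomial size with $k=O(wt/\log t)$. Add unused variables so that $k=\Theta(wt/\log t)$. We apply this to the games of Lemma 2. For large inputs they meet our standing assumptions on $w$ and $t$, after padding by constant factors.

For satisfiability, $k=\Theta(w\log n/\log\log n)$, so the factor $2^k$ is $2^{o(w\log n)}$.

For (a), take $w=\log^an$ with $a\ge\max(3,1/\gamma)$. Then $k\log k=\Theta(w\log n)$ and $k^{1-\gamma}=o(w)$.

For (b), take $w=\sqrt n$. Then $k\log\log k=\Theta(w\log n)$ and $k/\log k=o(w)$. In both cases $n^{O(1)}=2^{o(w)}$.

For (c), $k=\Theta(w^2/\log w)$ and the problem has size $w^{O(1)}$. Hence $2^kk^{o(k)}=2^{o(w^2)}$. ∎

Theorem 1 achieves time $k^{(\gamma+o(1))k}$ within the space of (a), and $(\log k)^{(1+o(1))k}$ within the space of (b). Under the conjecture at these widths, both are optimal up to a constant in the exponent. In (c), the best polynomial-space bound that we know of is Savitch's $2^{O(w^2)}$.

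Removing the conjecture would separate LOGSPACE from P. If these classes were equal, padding the input to length $2^kn$ would let us compute $V_\emptyset$ in time $2^{O(k)}n^{O(1)}$ and polynomial space.

These are worst-case results. The reductions use extreme costs or probabilities, and the graphs of Lemma 5 are not grids. We leave open whether Theorem 3 holds on grids, and how the factor $e$ between Theorems 1 and 2 should be closed.

## Example

Take one block with $q=8$. To write 5, the player uses tickets 1 and 4. To overwrite it with 2, the player uses tickets 2 and 3, since $1+4+2+3\equiv2\pmod 8$.

Suppose the player now claims that the content is 3. The game does not remember which tickets were used, but it knows that there were four. The player's answers must describe four tickets with sum 3, such as $\{1,2,3,5\}$. Any such set omits a used ticket, here 4, and the opponent reaches it in three halvings.

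In the planning problem of Lemma 4, the agent then goes up a level without a fresh chance of finishing. Its quitting cost on that branch is multiplied by $B$. The past is thus checked even though no variable is observed twice.

## Related Work

PPCP is developed further by Likhachev and Stentz (2009). Chatterjee, Kusnur, and Likhachev (2021) reduce its number of searches in practice by accepting bounded suboptimality. Theorem 3 limits what any such relaxation can achieve in the worst case. The closest hardness result is the PSPACE-completeness of the stochastic Canadian traveler problem (Fried et al. 2013). That result is not stated under PPCP's optimality condition, and it leaves room for a planner with time $2^{O(k)}$ and polynomial space. We know of no earlier time–memory lower bound for these planning problems.

The width conjecture is related to other hypotheses by Pilipczuk and Wrochna (2016), and Bäckström and Jonsson (2017) study time and space for classical planning. The conjecture is unproved, which is why Theorem 3 is stated as an implication. The subexponential algorithms for 3-SAT reported in 2026 (see Ajaykrishnan et al. 2026) take time $2^{N^{1-o(1)}}$ on $N$ variables, so they do not themselves contradict it at the widths used here.

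Several of our tools are borrowed. The repeated subdivision of time in Theorem 2 is standard in pebbling and proof complexity (Lengauer & Tarjan 1982; Beame, Beck, & Impagliazzo 2012). Lemma 2 restates familiar recursions, and replacing an opponent by chance follows Papadimitriou (1985). Rivest and Shamir (1982) discovered that $t$ successive $w$-bit values fit into about $wt/\log t$ write-once cells. What is new here is reading such a memory when each cell can be touched only once, and doing so within clear preferences. This turns their factor $\log t$ into a lower bound on planning time.
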